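# Link Failures Turn Saddle Points into Attractors of Gradient Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient tracking is used to minimize sums of non-convex costs over unreliable networks. This paper asks which critical points the network can make attracting. On every connected undirected graph with at least nine nodes, and for every sufficiently small step rate, a periodic pattern of link failures makes a generic saddle point or local maximum exponentially stable. Under a mild multiplicity condition, which is automatic for scalar problems, this is possible if and only if the local Hessians do not share an eigenvector with a common negative eigenvalue. A single pattern can serve any finite set of such points, and for quadratic costs over ideal links the convergence is global. The proof combines a self-adjointness property of gradient tracking with a minimal-rank argument. We also determine the Morse indices that can attract over fixed networks: only zero for undirected graphs, and exactly the even ones for balanced digraphs.

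**Index Terms.** Distributed algorithm, non-convex optimization, saddle point, link failure, switched system.

## 1 Introduction

In distributed learning, agents with private and often non-convex costs cooperate over links that may fail. Doostmohammadian, Gabidullina and Rabiee [1] study this setting with a continuous-time gradient tracking (GT) dynamics, called NP-GT, over switching weight-balanced networks. They assume that the local Hessians have a positive definite sum, and they examine the spectrum of the dynamics for each topology separately. We ask the converse question. If a critical point attracts the dynamics, must the sum of the Hessians be positive definite there? In other words, can the network alone make agents that all descend settle on a saddle point or a maximum?

*Literature review:* Gradient descent avoids strict saddles from almost every initial point [2], and there is a non-autonomous version of this theory [3]. The work closest to ours is that of Daneshmand, Scutari and Kungurtsev [4], who prove saddle avoidance for discrete-time GT over fixed networks, with a small step and a suitable random initialization. Saddle avoidance for distributed gradient flow is proved in [5], and convergence of GT over time-varying networks for strongly convex problems in [6]. In the opposite direction, sampling noise can make stochastic gradient descent converge to a maximum [7]. In this paper the gradients are exact and only the links vary.

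Stabilization by time variation is a classical theme [8]. The obstruction we find is an analogue of the fixed modes of decentralized control [9], some of which can be removed by time-varying feedback [10]. The usual slow and fast switching constructions need a stable subsystem or a stable average [11], and neither exists at a saddle (Theorem 2). Our parity condition for fixed networks is an instance of the odd-number limitation [12]. We borrow the use of minimal-rank elements from the theory of matrix semigroups [13], and Lie-algebraic genericity arguments from geometric control [14]. To our knowledge, no earlier work determines which critical points a network can make attracting for GT.

*Contributions:*

- We prove that link failures can stabilize critical points of any index, in any dimension, on any connected graph with $n\ge9$ nodes, for almost all local Hessians (Theorem 1).
- Under a mild multiplicity condition we give the exact criterion: the only obstruction is a negative eigenpair shared by all agents (Corollary 1). Even a common strict maximizer of all the local costs can attract.
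- We find exactly which indices can attract over fixed networks, with no restriction on the step rate (Theorem 2).

*Paper organization:* Section 2 states the problem. Section 3 presents the dynamics and its symmetry. Section 4 proves the results, Section 5 gives examples, and Section 6 concludes.

*Notations:* $\mathbf 1$ is the all-ones vector and $\mathbf e_i$ the $i$th unit vector of $\mathbb R^n$. We put $E=\mathbf 1^\perp$ and let $P$ be the orthogonal projector onto $E$. A bar over a node quantity denotes its average over the nodes. An $n\times n$ matrix acts on stacked vectors through its Kronecker product with the identity. LHP denotes the open left half-plane.

## 2 Optimization Problem Formulation

The $n$ agents seek to minimize
$$F(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i\in C^2(\mathbb R^p).$$
At a critical point $x^*$ of $F$, put $H_i=\nabla^2f_i(x^*)$, $H=\operatorname{diag}[H_i]$ and $\bar H=\nabla^2F(x^*)$. The *index* of $x^*$ is the number of negative eigenvalues of $\bar H$. Transmitted data pass through a link map $h:\mathbb R^p\to\mathbb R^p$. The first two assumptions hold throughout.

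**Assumption 1.** The matrix $\bar H$ is nonsingular. The map $h$ is $C^1$ near $x^*$ and near $0$, with Jacobian $I$ at both points.

This covers ideal links, and clipping at any level above $\|x^*\|_\infty$. It does not cover the logarithmic quantizer of [1].

**Assumption 2.** The weights $w_{ij}(t)\ge0$ are piecewise constant and take finitely many values. They satisfy $\sum_jw_{ij}=\sum_jw_{ji}<1$ for each $i$.

For the link-failure model, fix a connected undirected graph $\mathcal G$ with positive symmetric nominal weights satisfying Assumption 2. A *failure schedule* is a periodic, piecewise constant choice of the links that are up. These links carry their nominal weights and the others carry weight zero. A node $o$ is *non-cut* if $\mathcal G-o$ is connected. The leaves of a spanning tree are non-cut, so there are at least two such nodes.

A *common eigenpair* is a pair $(\lambda,q)$ with $q\neq0$ and $H_iq=\lambda q$ for all $i$. It is *negative* if $\lambda<0$.

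**Assumption 3.** For each $\lambda<0$ there is a non-cut node $o$ such that
$$\bigcap_{j\ne o}\ker(H_j-\lambda I)=\{0\}.$$

**Remark 1.** For $n\ge3$, Assumption 3 holds whenever the $H_i$ have pairwise disjoint spectra. It therefore holds on an open set of local Hessians of full measure.

## 3 The Algorithm over Switching Networks

The NP-GT dynamics of [1], with step rate $\eta>0$, is
$$
\begin{aligned}
\dot x_i&=-\sum_jw_{ij}(t)\big(h(x_i)-h(x_j)\big)-\eta y_i,\\
\dot y_i&=-\sum_jw_{ij}(t)\big(h(y_i)-h(y_j)\big)+\tfrac{d}{dt}\nabla f_i(x_i).
\end{aligned}\tag{1}
$$
As in [15], put $z_i=y_i-\nabla f_i(x_i)$. By balance, $\sum_iz_i$ is conserved. We work on the tracking manifold $\sum_iz_i=0$, which contains the usual initialization $y_i(0)=\nabla f_i(x_i(0))$. Any other value of this sum, such as the one produced by the choice $y_i(0)=0$ in [1], amounts to adding a linear term to $F$.

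We call $x^*$ *attracting* if the equilibrium $x_i=x^*$, $y_i=0$ is locally uniformly exponentially stable on this manifold. This is equivalent to uniform exponential stability of the linearization. Indeed, the remainder is of higher order uniformly in time, and conversely the stability estimate can be differentiated at the equilibrium. For quadratic costs and ideal links the linearization is exact, so attraction is global.

From now on $x,y,z$ denote deviations from the equilibrium. The state is $\xi=(x,z)$ with $\sum_iz_i=0$, and $y=z+Hx$. With the Laplacian $(Lx)_i=\sum_jw_{ij}(x_i-x_j)$, the linearization reads
$$\dot\xi=(B_{L(t)}+\eta A)\xi,\qquad A\xi=(-y,0),\qquad B_L\xi=(-Lx,-Ly).\tag{2}$$
For a link $\ell=\{i,j\}$, write $\alpha_\ell=\mathbf e_i-\mathbf e_j$, $L_\ell=\alpha_\ell\alpha_\ell^\top$ and $B_\ell=B_{L_\ell}$.

Our main tool is the symmetric indefinite form
$$\langle\xi,\xi'\rangle=x^\top z'+z^\top x'+x^\top Hx'.$$
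For symmetric $L$,
$$\langle A\xi,\xi'\rangle=-y^\top y',\qquad \langle B_L\xi,\xi'\rangle=-x^\top Ly'-y^\top Lx'.\tag{3}$$
Thus $A$ and all the $B_L$ are self-adjoint for the same form. A star denotes the adjoint for this form.

We also use the coordinates $(v,\tilde x,\tilde y)=(\bar x,Px,Py)$. Put $K=PHP$ and $Dv=((H_i-\bar H)v)_{i}$. Then
$$\bar y=\bar Hv+\tfrac1nD^\top\tilde x,\qquad z=\tilde y-Dv-K\tilde x,$$
and
$$
\begin{aligned}
A(v,\tilde x,\tilde y)&=(-\bar y,\ -\tilde y,\ -D\bar y-K\tilde y),\\
B_L(v,\tilde x,\tilde y)&=(0,\ -L\tilde x,\ -L\tilde y-KL\tilde x),
\end{aligned}\tag{4}
$$
$$\langle\xi,\xi'\rangle=n\,v^\top\bar Hv'+\tilde x^\top\tilde y'+\tilde y^\top\tilde x'-\tilde x^\top K\tilde x'.\tag{5}$$
By (5), the form is nondegenerate. We write $\iota v=(v,0,0)$ for the consensus state with $x_i=v$ and $y_i=\bar Hv$.

## 4 Semigroup-based Proof of Convergence to Saddle Points

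A *word* is a finite product of factors $e^{tA}$ and $e^{tB_\ell}$, with $t\ge0$ and $\ell$ a link of $\mathcal G$. Let $\mathcal S$ be the closure of the set of words. Our goal is to show that $0\in\mathcal S$. We first prove three lemmas.

**Lemma 1.** The set $\mathcal S$ is a connected semigroup, closed under adjoints. Let $L,L'$ be Laplacians of nonnegative symmetric weightings of $\mathcal G$.

(a) The limit $\Pi'=\lim_{t\to\infty}e^{tB_{L'}}$ exists and is a projection in $\mathcal S$. On each connected component of the graph of $L'$, it preserves the sums of $x$ and $z$, and it makes $x$ and $y$ constant.

(b) For $Y\in\{A,B_L\}$ and $t\ge0$, we have $e^{t\Pi'Y\Pi'}\Pi'\in\mathcal S$.

*Proof.* Shrinking the durations joins each word to $I$. By (3), the adjoint of a word is the reversed word. This gives the first claim.

The Lie product formula gives $e^{tB_L}\in\mathcal S$. Under $B_{L'}$, the component sums of $x$ and $z$ are constant, and $x$ converges exponentially to its component averages. Since $\dot y=-L'y+H\dot x$, the vector $y$ converges to a limit that is constant on components. This proves (a). For (b), take the limit of $(\Pi'e^{tY/m}\Pi')^m$ as $m\to\infty$. ∎

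When $L'$ is the Laplacian of the whole graph, we denote this projection by $\Pi$. Then
$$\Pi\xi=\iota\bar x,\qquad e^{t\Pi A\Pi}\iota v=\iota e^{-t\bar H}v.\tag{6}$$

Since the $H_i$ are symmetric, $\mathbb R^p$ is an orthogonal sum of minimal nonzero subspaces invariant under all of them. We call these subspaces *blocks*. System (2) and the form split accordingly. In the next two lemmas, everything is restricted to one block $V$. We write $y(\xi)$ and $z(\xi)$ for the components of a state.

**Lemma 2 (general position).** Let $n\ge3$, and suppose that $V$ contains no common eigenpair.

(a) For some word $g$, the map $v\mapsto z(g\iota v)$ is injective on $V$.

(b) For each subspace $U\subset V$ and each linear map $Q$ on $V^n$, there is a word $g$ such that $v\mapsto Q\,y(g\iota v)$ has rank $\min\{\dim U,\operatorname{rank}Q\}$ on $U$.

*Proof.* Let $\mathcal A$ be the unital algebra generated by the $H_i$ on $V$. Let $\mathfrak g$ be the Lie algebra generated by $A$ and the $B_\ell$. By (4), elements of $\mathfrak g$ have block entries in $\mathcal A$. Split the state space as $V\oplus\tilde X$, where $\tilde X$ has coordinates $(\tilde x,\tilde y)$.

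*Step 1: splitting $\mathfrak g$.* Choose weights on a spanning tree so that the positive eigenvalues of its Laplacian $L$ satisfy $\lambda_{j+1}>2\lambda_j$. To do so, add the tree links one at a time, each with a sufficiently small weight.

By (4), $\operatorname{ad}B_L$ has eigenvalues $-\lambda_j$ on maps $V\to\tilde X$, eigenvalues $\lambda_j$ on maps $\tilde X\to V$, and eigenvalues $\lambda_i-\lambda_j$ on block-diagonal maps. These three sets are disjoint. Hence the three corresponding parts of each element of $\mathfrak g$ lie in $\mathfrak g$.

Let $\mathfrak g_+$ consist of the elements of $\mathfrak g$ that map $V$ to $\tilde X$ and vanish on $\tilde X$. Write them as pairs $(C_1,C_2)\in(E\otimes\mathcal A)^2$. The corresponding part of $A$ gives $(0,D\bar H)\in\mathfrak g_+$. Bracketing with $B_\ell$ shows that $\mathfrak g_+$ is stable under left multiplication by
$$\tilde B_\ell=-\begin{pmatrix}L_\ell&0\\KL_\ell&L_\ell\end{pmatrix}.$$
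Bracketing with the block-diagonal part of $A$ shows that $\mathfrak g_+$ is stable under
$$(C_1,C_2)\mapsto\big(C_1\bar H-C_2,\ \ C_2\bar H-KC_2-\tfrac1nDD^\top C_1\big).\tag{7}$$

*Step 2: $\mathfrak g_+=(E\otimes\mathcal A)^2$.* Products of the $L_\ell$ along chains of adjacent links give every $\alpha_\ell\alpha_{\ell'}^\top$ up to sign. So the $L_\ell$ generate all linear maps on $E$. It follows that
$$\{C:(0,C)\in\mathfrak g_+\}=E\otimes\mathcal M,\qquad \{C_1:(C_1,C_2)\in\mathfrak g_+\text{ for some }C_2\}=E\otimes\mathcal M'$$
for subspaces $\mathcal M,\mathcal M'$ of $\mathcal A$. By (7), $\mathcal M\subset\mathcal M'$.

For a link $\ell=\{i,j\}$, and a different link $\ell'$ at $i$, direct multiplication gives
$$\tilde B_\ell^2+2\tilde B_\ell=\begin{pmatrix}0&0\\L_\ell\otimes(H_i+H_j)&0\end{pmatrix},\qquad
\tilde B_\ell-\tilde B_\ell\tilde B_{\ell'}\tilde B_\ell=\begin{pmatrix}0&0\\2L_\ell\otimes H_i&0\end{pmatrix}.$$
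The second identity gives $H_i\mathcal M'\subset\mathcal M$ at every node of degree at least two. Since $n\ge3$, every leaf is adjacent to such a node, so the first identity gives the same inclusion at leaves.

Therefore $\bar H\mathcal M'\subset\mathcal M\subset\mathcal M'$. As $\bar H$ is invertible, $\mathcal M=\mathcal M'$, and this space is a left ideal of $\mathcal A$.

Let $C\in E\otimes\mathcal M$. Then $KC\in E\otimes\mathcal M$, so applying (7) to $(0,C)$ shows that $(-C,C\bar H)\in\mathfrak g_+$. A second application of (7) produces the first component $-2C\bar H$. Thus $\mathcal M\bar H\subset\mathcal M$.

The common kernel of the elements of $\mathcal M$ is therefore $\bar H$-invariant. Since $(H_i-\bar H)\bar H\in\mathcal M$, an eigenvector of $\bar H$ in this kernel would give a common eigenpair. So the kernel is zero. For a basis $M_j$ of $\mathcal M$, the element $\sum_jM_j^\top M_j\in\mathcal M$ is then invertible. Hence $\mathcal M=\mathcal A$, which proves the step.

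*Step 3: attaining the ranks.* Fix $\alpha=\alpha_\ell$. The algebra $\mathfrak g$ is closed under adjoints. By (5), the adjoint of $(\alpha\otimes\bar H,0)\in\mathfrak g_+$ is
$$\psi(v,\tilde x,\tilde y)=\big(\tfrac1n(\alpha^\top\otimes I)(\tilde y-K\tilde x),\,0,\,0\big).$$
The map $\psi$ and all elements of $\mathfrak g_+$ square to zero. For $\phi=(0,\alpha\otimes M)$ with $M\in\mathcal A$, we get
$$e^\psi e^\phi\iota v=\big((I+\tfrac2nM)v,\ 0,\ \alpha\otimes Mv\big).$$
Applying one more exponential from $\mathfrak g_+$, we obtain every map
$$v\mapsto(M_0v,\,0,\,Cv),\qquad M_0\in\mathcal A\text{ invertible},\quad C\in E\otimes\mathcal A.$$
For such a map, $z=(C-DM_0)v$, which is injective when $C=DM_0+\alpha\otimes I$. Also $y=Yv$, where $Y=\mathbf 1\otimes\bar HM_0+C$ ranges over a dense subset of $\mathcal A^n$.

Choose $Y\in\mathcal A^n$ to maximize the rank of $QY|_U$, and suppose that this rank is below $\min\{\dim U,\operatorname{rank}Q\}$. Then there are $0\ne v\in U$ with $QYv=0$ and $\zeta\in V^n$ with $Q\zeta\notin QYU$. Minimality of $V$ gives $\mathcal Av=V$, so $Y'v=\zeta$ for some $Y'\in\mathcal A^n$. For small $\epsilon\neq0$, the map $Q(Y+\epsilon Y')|_U$ has larger rank, a contradiction. Thus both required ranks are attained by products of exponentials of elements of $\mathfrak g$.

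Each rank condition says that some minor is nonzero. By the Lie product and commutator formulas, that minor is nonzero for some product of factors $e^{tA}$ and $e^{tB_\ell}$ with real durations. It is analytic in the durations, so it is also nonzero for some positive durations. ∎

The next lemma is the only place where nine nodes are needed.

**Lemma 3 (sign reversal).** Let $n\ge9$ and let Assumption 3 hold. Suppose that $-\mu=\min_j\lambda_{\min}(H_j|_V)<0$, and put $T_j=\ker(H_j+\mu I)\cap V$. There is a node $i$ with $T_i\ne\{0\}$ and the following property. If $y_i(\xi)$ is not orthogonal to $T_i$, then $\langle g\xi,g\xi\rangle>0$ for some $g\in\mathcal S$.

*Proof.* Take the node $o$ given by Assumption 3 for $\lambda=-\mu$. If $T_o\neq\{0\}$, put $i=o$. Otherwise, among the nodes with $T_i\ne\{0\}$, choose $i$ farthest from $o$. In the second case, each component of $\mathcal G-i$ contains either $o$ or a node farther from $o$ than $i$.

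In both cases, every component $\Omega$ of $\mathcal G-i$ has $\bigcap_{j\in\Omega}T_j=\{0\}$. Its average Hessian therefore satisfies $H_\Omega\succ-\mu I$.

Let $\Pi'$ be the projection of Lemma 1 for the links of $\mathcal G-i$. It leaves node $i$ unchanged. Along $e^{t\Pi'A\Pi'}\Pi'\xi$, the common values on each component obey
$$\dot x_\Omega=-y_\Omega,\qquad\dot y_\Omega=-H_\Omega y_\Omega,$$
and node $i$ obeys the same equations with $H_i$. Hence
$$e^{-\mu t}\,e^{t\Pi'A\Pi'}\Pi'\xi\longrightarrow\xi_0,\qquad x(\xi_0)=\mathbf e_i\otimes q,\quad z(\xi_0)=0,$$
with $0\neq q\in T_i$. By continuity and homogeneity, it suffices to treat $\xi_0$ with $\|q\|=1$.

For each $\Omega$, choose one link from $i$ to $\Omega$ and give it weight $|\Omega|/n$. Let $L$ be the resulting Laplacian. Along $e^{t\Pi'B_L\Pi'}\xi_0$,
$$\dot x_\Omega=(x_i-x_\Omega)/n,\qquad\dot x_i=\bar x-x_i,\qquad \dot z_i=\bar y-y_i.$$
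Thus
$$x_j=\frac{1-e^{-t}}n\,q\quad(j\ne i),\qquad x_i=\frac{1+(n-1)e^{-t}}n\,q.$$
These are nonnegative multiples of $q$ that sum to $q$. Therefore $q^\top\bar y=\frac1n\sum_jq^\top H_jx_j\ge-\mu/n$.

Put $\zeta=q^\top z_i$. Since $q^\top y_i=\zeta-\mu\,q^\top x_i$, we obtain
$$\dot\zeta\ge-\zeta+\mu\frac{n-1}ne^{-t},\qquad\text{and so}\qquad\zeta(t)\ge\mu\frac{n-1}n\,te^{-t}.$$
Because $\sum_jz_j=0$, we have $x^\top z=e^{-t}\zeta$. Also $x^\top Hx\ge-\mu\|x\|^2$, with $\|x\|^2=(1+(n-1)e^{-2t})/n$. Consequently
$$2x^\top z+x^\top Hx\ \ge\ \frac\mu n\Big[(n-1)(2t-1)e^{-2t}-1\Big].\tag{8}$$
At $t=1$ the right side is positive, since $n-1\ge8>e^2$. ∎

We can now prove the main result.

**Theorem 1.**

(a) Let $\mathcal G$ be connected, with $n\ge9$. Consider finitely many critical points, of any indices, each satisfying Assumptions 1 and 3. There is $\bar\eta>0$ such that, for every $0<\eta\le\bar\eta$, one failure schedule makes all of them attracting.

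(b) A critical point with a negative common eigenpair is not attracting for any $\eta>0$ and any time-varying balanced network, directed or not.

*Proof.* For (b), let $(\lambda,q)$ be the eigenpair. By balance and $\sum_iz_i=0$, system (2) gives $\frac d{dt}q^\top\bar x=-\eta\lambda\,q^\top\bar x$. This quantity grows exponentially.

For (a), form the direct sum of the linearizations at the given points, and define $\mathcal S$ on this sum. Lemma 1 applies to it. Fix a block $V$ of one of the points on which $\bar H$ has $k\ge1$ negative eigenvalues. This block contains no common eigenpair. Otherwise it would be a line carrying a negative common eigenpair, contrary to Assumption 3. So Lemmas 2 and 3 apply.

We claim that some element of $\mathcal S$ vanishes on the state space of this block. In Steps 1–3, all maps are restricted to that space.

*Step 1: minimal rank fixes a signature.* Choose $g_0\in\mathcal S$ of minimal rank $r$, and suppose that $r>0$. Replacing $g_0$ by $\Pi g_0$, we may assume that its range is $\iota U$, where $U\subset V$ has dimension $r$. For $g\in\mathcal S$, define
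$$\beta_g(v,v')=\langle g\iota v,g\iota v'\rangle,\qquad v,v'\in U.$$
If $\beta_g$ were degenerate, the element $(gg_0)^*gg_0$ of $\mathcal S$ would have rank below $r$. So every $\beta_g$ is nondegenerate.

Since $\mathcal S$ is connected, all the forms $\beta_g$ have the same number $r_-$ of negative squares. Taking $g=I$ and using (5) gives $r_-\le k$.

*Step 2: $r_-=r$.* Along the flow of $A$, the vector $z$ is constant and $y(t)=e^{-tH}y(0)$. By (3),
$$\tfrac d{dt}\langle\xi,\xi\rangle=-2\|y\|^2.\tag{9}$$
Suppose that every nonzero initial state in some subspace eventually has $\langle\xi,\xi\rangle<0$. By (9) and compactness of the unit sphere, one finite time then works for the whole subspace.

Let $Q$ be the orthogonal projector onto the span of the eigenvectors of $H$ with nonpositive eigenvalues, and let $N=\operatorname{rank}Q$. If $Qy(0)\neq0$, then $\langle\xi,\xi\rangle\to-\infty$ by (9). The form $x^\top Hx$ is nondegenerate on $\mathbf 1\otimes V$, with $k$ negative squares, so $N\ge k$. There are two cases.

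Suppose that $N>k$. Lemma 2(b) gives a word $g$, and a subspace of $U$ of dimension $\min\{r,N\}$, on which $v\mapsto Qy(g\iota v)$ is injective. For large $t$, the form $\beta_{e^{tA}g}$ is negative definite on this subspace. Thus $\min\{r,N\}\le r_-\le k<N$, which forces $r_-=r$.

Suppose that $N=k$. By Sylvester's law of inertia, $H$ is positive definite on $\{x:\sum_jH_jx_j=0\}$, the $H$-orthogonal complement of $\mathbf 1\otimes V$. If $Qy(0)=0$, then $y\to0$ exponentially, and $x\to x_\infty$ with $Hx_\infty=-z$. So $x_\infty$ lies in this complement, and
$$\langle\xi,\xi\rangle\to-x_\infty^\top Hx_\infty,$$
which is negative when $z\ne0$. Hence every state with $z\neq0$ eventually has $\langle\xi,\xi\rangle<0$, whether or not $Qy(0)$ vanishes. Lemma 2(a) now gives $r_-=r$.

*Step 3: contradiction.* By Steps 1 and 2, every $\beta_g$ is negative definite. Take the node $i$ from Lemma 3, and apply Lemma 2(b) to the orthogonal projection of $y_i$ onto $T_i$. This gives $v\in U$ and a word $g$ for which $y_i(g\iota v)$ is not orthogonal to $T_i$. Lemma 3 then gives $g'\in\mathcal S$ with $\beta_{g'g}(v,v)>0$, a contradiction. So $r=0$, and the claim holds.

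*Step 4: the schedule.* Multiply the elements given by the claim, one for each block on which $\bar H$ is not positive definite. The product vanishes on all these blocks. Multiply it on the left by $e^{t\Pi A\Pi}\Pi$ and let $t\to\infty$. By (6), it tends to zero on the remaining blocks as well. Hence $0\in\mathcal S$, and some word $g$ has norm below $1/2$.

Implement each factor $e^{tA}$ of $g$ by taking all links down for time $t/\eta$. Implement each factor $e^{tB_\ell}$ by keeping only $\ell$ up for time $t/w_\ell$, where $w_\ell$ is its nominal weight. The latter phase has transition matrix $e^{t(B_\ell+\eta A/w_\ell)}$. So the transition matrix over one period tends to $g$ as $\eta\to0$, and its norm is below one for all small $\eta$. ∎

**Corollary 1.** Let $\mathcal G$ be connected, with $n\ge9$. Suppose that one of the following holds:

- the dimension $p$ is smaller than the number of non-cut nodes, which is always true for $p=1$ and means $p<n$ for a 2-connected graph;
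- every negative eigenvalue of every $H_i$ is simple.

Then the following are equivalent.

1. The local Hessians at $x^*$ have no negative common eigenpair.
2. For every sufficiently small $\eta>0$, some failure schedule on $\mathcal G$ makes $x^*$ attracting.
3. For some $\eta>0$, some time-varying balanced network makes $x^*$ attracting.

*Proof.* By Theorem 1, it suffices to show that statement 1 implies Assumption 3. Suppose that statement 1 holds but the assumption fails at $\lambda<0$. Put $T_j=\ker(H_j-\lambda I)$.

For each non-cut node $o$, choose $0\ne q_o\in\bigcap_{j\ne o}T_j$. Then $q_o\notin T_o$, whereas $q_{o'}\in T_o$ for $o'\ne o$. So the vectors $q_o$ are linearly independent, which excludes the first hypothesis. Moreover, for two non-cut nodes $o,o'$ and any third node $j$, both $q_o$ and $q_{o'}$ lie in $T_j$. This excludes the second. ∎

Without switching, the answer is different.

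**Theorem 2.** Let the network be fixed.

(a) For symmetric weights and any $\eta>0$, system (2) has a positive real eigenvalue at every critical point of positive index.

(b) On a strongly connected balanced digraph, for any $\eta>0$, every attracting critical point has even index.

(c) There is a strongly connected balanced digraph on six nodes with the following property. For every $p$ and every even $k\le p$, there are quadratic costs whose unique critical point has index $k$ and is attracting at $\eta=1$.

*Proof.* Without the constraint $\sum_iz_i=0$, the characteristic polynomial of (2) is
$$\det\begin{pmatrix}sI+L&\eta I\\-sH&sI+L\end{pmatrix}=\det\Theta(s),\qquad\Theta(s)=(sI+L)^2+\eta sH.$$
The constraint removes $p$ conserved quantities. It leaves the monic polynomial $\chi(s)=s^{-p}\det\Theta(s)$.

(a) Take a unit vector $q$ with $q^\top\bar Hq<0$. The value of the symmetric form $\Theta(s)$ at $\mathbf 1\otimes q$ is $ns(s+\eta q^\top\bar Hq)$, which is negative for small $s>0$. For large $s$ we have $\Theta(s)\succ0$. So $\Theta(s)$ is singular at some $s>0$.

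(b) Use the $L$-invariant splitting $\mathbb R\mathbf 1\oplus E$, and divide the first block row of $\Theta$ by $s$. This gives
$$\chi(0)=\det(\eta\bar H)\,(\det L|_E)^{2p},$$
where $L|_E$ is the nonsingular matrix of size $n-1$. Stability requires $\chi(0)>0$, so the index is even.

(c) We first treat $p=k=2$. Put
$$\omega=e^{2\pi\mathrm i/3},\qquad\lambda=2^{1/4}e^{\mathrm i\pi/8},\qquad b=\sqrt{7/10}.$$
Then $\lambda^2=1+\mathrm i$ and $1<\operatorname{Re}\lambda<3/2$. Since $\pi/8<\pi/6$, there are $a,a'>0$ with
$$\lambda=\tfrac32(a+a')+\mathrm i\tfrac{\sqrt3}2(a-a').$$

The nodes are $(j,\pm)$, with $j\in\mathbb Z_3$. In each layer, node $j$ receives from $j+1$ with weight $a$ and from $j-1$ with weight $a'$. The nodes $(j,+)$ and $(j,-)$ are joined in both directions with weight $\delta/2$. Assumption 2 holds for small $\delta>0$.

Identify $\mathbb R^2$ with $\mathbb C$. For a small $c>0$, define
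$$H_{j,\pm}u=\omega^j\operatorname{conj}(u)+\delta(\pm b-c)u.$$
The first term is a reflection, so these maps are symmetric. Their average is $-\delta cI$.

Complexify, using coordinates $(u,u')$ for $(u,\operatorname{conj}u)$. For $m=0,1,2$, the subspace on which $u_j\propto\omega^{mj}$ and $u_j'\propto\omega^{(m-1)j}$ in each layer is invariant. On it, $\Theta(s)$ equals
$$\begin{pmatrix}(s+\nu+\delta J)^2+\delta s(bZ-c)&sI_2\\ sI_2&(s+\nu'+\delta J)^2+\delta s(bZ-c)\end{pmatrix}.$$
Here $J=\begin{pmatrix}0&0\\0&1\end{pmatrix}$ and $Z=\begin{pmatrix}0&1\\1&0\end{pmatrix}$, in the basis of layer sums and differences. For $m=0,1,2$ respectively, the pair $(\nu,\nu')$ is $(0,\lambda)$, $(\operatorname{conj}\lambda,0)$ and $(\lambda,\operatorname{conj}\lambda)$.

For $m=2$ and $\delta=0$, the determinant is a product of factors $s^2+(2\operatorname{Re}\lambda\pm1)s+|\lambda|^2$. Its eight roots are therefore in the LHP for small $\delta$.

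For $m=0$ and $\delta=0$, the determinant is $s^4((s+\lambda)^2-1)^2$. So four roots remain in the LHP for small $\delta$. One root is exactly zero for every $\delta$. To locate the other three, put $s=\delta\sigma$ and take a Schur complement. As $\delta\to0$, the determinant divided by $\delta^4\lambda^4$ converges locally uniformly to $\sigma\pi_c(\sigma)$, where
$$\pi_c(\sigma)=(R\sigma-c)\big(R\sigma^2+(2-c)\sigma+1\big)-b^2\sigma,\qquad R=1-\lambda^{-2}=\tfrac{1+\mathrm i}2.$$
The roots of $\pi_0$ are $0$ and $-1+\mathrm i\pm\sqrt{-1-12\mathrm i/5}$. The last two have real parts $-1\pm2/\sqrt5<0$. For small $c>0$, the zero root moves to
$$\frac{c}{R-b^2}+O(c^2),$$
which lies in the LHP because $\operatorname{Re}(R-b^2)=-1/5$.

Fix such a $c$ and then take $\delta$ small. By Rouché's theorem, the three remaining roots lie in the LHP. The roots for $m=1$ are the conjugates of those for $m=0$. Thus $\det\Theta$ has two zero roots and 22 roots in the LHP, so $\chi$ is stable.

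For general $p$ and $k$, take $k/2$ copies of this example. Add $p-k$ coordinates in which every agent has curvature $\epsilon>0$. Each of them contributes the factor $(s+\epsilon)\prod_\nu((s+\nu)^2+\epsilon s)$, where $\nu$ runs over the nonzero eigenvalues of $L$. This factor is stable for small $\epsilon$. ∎

**Remark 2.** The contraction in Theorem 1 survives small changes of the durations, weights and Hessians. In particular, failed links may keep a small positive weight. The network is then undirected, connected at all times, and drawn from a finite set, as in [1]. By Theorem 2(a), the saddle is unstable for each of these topologies and for every average of them, yet it attracts under switching.

**Remark 3.** With ideal links, the Euler scheme for (1) in the variables $(x,z)$, with sampling time $\Delta$, is the DIGing method [6]. Its step is $\Delta\eta$ and its mixing matrices are $I-\Delta L$. After rounding the durations to multiples of $\Delta$, the transition matrix over one period converges to the continuous one as $\Delta\to0$. So Theorem 1(a) also holds for DIGing with symmetric, doubly stochastic, positive definite mixing matrices.

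**Remark 4.** The schedule depends on the local Hessians but not on the state. Its outages last for times of order $1/\eta$. Theorem 1 is therefore compatible with saddle-avoidance results in which the network is fixed first and the step is then taken small.

## 5 Examples

### 5.1 Concave Quadratic Problem

Take $n=9$, $p=1$ and ideal links, with $f_1(x)=-x^2$ and $f_j(x)=-x^2/2$ for $j\ge2$. Every local cost has its strict global maximum at $0$. By Corollary 1, on any connected graph and for small $\eta$, some failure schedule makes all agents converge to $0$ from every initial state on the tracking manifold.

On the complete graph with weights $1/9$, four phases suffice. Here $L=P$. Put $g=e^{tB_P}e^{TA}$. The product
$$\Pi g^*g=\Pi\,e^{TA}e^{2tB_P}e^{TA}$$
describes an outage, a short exchange, a second outage, and a long exchange. It multiplies consensus states by $\langle g\iota1,g\iota1\rangle/(n\bar H)$.

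By (9), this number is positive at $t=0$. Nodes $2,\dots,9$ move identically, so the computation leading to (8) applies. For large $T$, the number is therefore negative at $t=1$, and it vanishes at some intermediate $t$. For that $t$ the product has spectral radius zero. Stability persists when the last exchange is finite but long and $\eta$ is small.

### 5.2 Non-Convex Problem

Replacing $\sin^2$ by $\cos^2$ in the test costs of [1] gives
$$f_i(x)=2x^2+3\cos^2x+a_i\cos x+b_ix,\qquad\textstyle\sum_ia_i=\sum_ib_i=0.$$
The global cost is coercive. It has two nondegenerate minimizers, and a local maximum at $0$, where $H_i=-2-a_i$.

Take $n=10$, as in [1], with ideal links and any connected graph. The maximum can be made attracting exactly when some $a_i$ is nonzero. In that case, one schedule makes all three critical points attracting.

### 5.3 Two-Agent Scenario

Some lower bound on $n$ is necessary in Theorem 1. Take $n=2$, $p=1$ and $H_i=-d_i<0$, with link weight $w(t)$. Using $y_1+y_2=-d_1x_1-d_2x_2$, system (2) gives, for $\{i,j\}=\{1,2\}$,
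$$\dot x_i=w(x_j-x_i)-\eta y_i,\qquad\dot y_i=(\eta d_i-2w)y_i-w(d_1+d_2)x_j.$$
The cone $\{x\ge0,\ y\le0\}$ is invariant and contains $\iota1$. On this cone, $x_1+x_2$ is nondecreasing. So the maximum is never attracting, even when $d_1\neq d_2$.

## 6 Conclusions

### 6.1 Concluding Remarks

What the stability of gradient tracking reveals about a nondegenerate critical point depends on the network. Over a fixed undirected graph, it certifies a local minimum. Over a fixed balanced digraph, it certifies only an even index. Under link failures, with nine or more agents and generic local Hessians, it places no restriction on the index.

### 6.2 Future Directions

We have not decided Theorem 1(a) for $3\le n\le8$. Nor have we decided the non-generic case in which Assumption 3 fails although there is no negative common eigenpair. Other open questions are to bound the number of phases in a stabilizing schedule and to treat quantized links.

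## References

[1] M. Doostmohammadian, Z. R. Gabidullina, and H. R. Rabiee, "Nonlinear perturbation-based non-convex optimization over time-varying networks," arXiv:2408.02269, 2024.

[2] J. D. Lee, M. Simchowitz, M. I. Jordan, and B. Recht, "Gradient descent converges to minimizers," arXiv:1602.04915, 2016.

[3] A.-A. Muşat and N. Boumal, "A non-autonomous center-stable set theorem for saddle avoidance in optimization," arXiv:2603.02782, 2026.

[4] A. Daneshmand, G. Scutari, and V. Kungurtsev, "Second-order guarantees of distributed gradient algorithms," *SIAM J. Optim.*, vol. 30, 2020.

[5] B. Swenson, R. Murray, H. V. Poor, and S. Kar, "Distributed gradient flow: Nonsmoothness, nonconvexity, and saddle point evasion," arXiv:2008.05387, 2020.

[6] A. Nedić, A. Olshevsky, and W. Shi, "Achieving geometric convergence for distributed optimization over time-varying graphs," *SIAM J. Optim.*, vol. 27, 2017.

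[7] L. Ziyin, B. Li, J. B. Simon, and M. Ueda, "SGD can converge to local maxima," in *Proc. ICLR*, 2022.

[8] R. Brockett, "A stabilization problem," in *Open Problems in Mathematical Systems and Control Theory*. Springer, 1999.

[9] S.-H. Wang and E. J. Davison, "On the stabilization of decentralized control systems," *IEEE Trans. Autom. Control*, vol. 18, 1973.

[10] B. D. O. Anderson and J. B. Moore, "Time-varying feedback laws for decentralized control," *IEEE Trans. Autom. Control*, vol. 26, 1981.

[11] C. Gökçek, "Stability analysis of periodically switched linear systems using Floquet theory," *Math. Probl. Eng.*, no. 1, pp. 1–10, 2004.

[12] H. Nakajima, "On analytical properties of delayed feedback control of chaos," *Phys. Lett. A*, vol. 232, 1997.

[13] H. Radjavi and P. Rosenthal, *Simultaneous Triangularization*. Springer, 2000.

[14] V. Jurdjevic, *Geometric Control Theory*. Cambridge University Press, 1997.

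[15] G. Carnevale, I. Notarnicola, L. Marconi, and G. Notarstefano, "Triggered gradient tracking for asynchronous distributed optimization," *Automatica*, vol. 147, 2023.
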